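\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{stmaryrd}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Bas}{\mathcal{B}}
\newcommand{\enc}[1]{\llbracket#1\rrbracket}
\newcommand{\Up}{\operatorname{Up}}
\newcommand{\up}{{\uparrow}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\two}{\mathbf{2}}

\title{The Logic of a Base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Gheorghiu's version of base-extension semantics, a base is a finite logic
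program with a quantifier over atoms. This paper asks which intermediate logics
are exactly the set of formulae supported by one such base. Every finitely
axiomatisable logic is. So is every recursively enumerable logic whose rooted
descriptive frames may always be given a further endpoint directly above the
root. Some decidable logics are not. For the logics that are tabular above the
root, of which there are continuum many, we give an exact criterion: the logic
must be recursively enumerable, and it must follow, among subdirectly
irreducible Heyting algebras, from one first-order sentence true in all its
maximal finite ones. In particular, for an explicit sequence of finite frames
$F_n$, the logic of $\{F_n : n \in S\}$ is the logic of a base if and only if
$S$ is ultimately periodic. The logics of bases are not closed under joins.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

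A semantics for intuitionistic logic usually brings with it a semantics for
stronger logics. One fixes a frame, or an algebra, and collects the formulae
that hold there. Asking which logics arise in this way is a standard means of
finding out what the structures can express. This paper puts that question to
the bases of proof-theoretic semantics.

In Sandqvist's \emph{base-extension semantics}~\cite{Sandqvist}, a base $\Bas$
is a system of rules for atoms, and it determines a relation of \emph{support},
$\Vdash_{\Bas} \varphi$, for all propositional formulae.
Gheorghiu~\cite{SiS,Operational} takes bases to be finite hereditary Harrop
programs with a quantifier over atoms. He proves that $\varphi$ is supported in
$\Bas$ precisely when a goal $\enc{\varphi}$ succeeds against $\Bas$. We use
`base' in his sense throughout, and call an intermediate logic $L$ \emph{the
logic of} $\Bas$ if
\[
  \Vdash_{\Bas} \varphi \qquad\text{iff}\qquad \varphi \in L
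\]
for every formula $\varphi$. Intuitionistic logic is the logic of the empty
base. \emph{Which other logics are logics of bases?}

Gheorghiu's theorem supplies a necessary condition: the logic must be
recursively enumerable (r.e.). There is good reason to expect the condition to
be sufficient. The clausal language contains the atomic polymorphism of
Ferreira and Ferreira~\cite{FF}, in which provability is
undecidable~\cite{PT}. Moreover, by a theorem of Kleene~\cite{Kleene} and Craig
and Vaught~\cite{CV}, an r.e.\ first-order theory in a finite language without
finite models becomes finitely axiomatisable once auxiliary predicates are
allowed. One would like to write a program that lists the theorems of $L$ and
asserts each in turn.

The plan overlooks where the listing is to take place. A base has nothing to
compute with except atoms, and every atom is itself subject to the laws of $L$.
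The computation must therefore fit inside an algebra of $L$. Whether it does
depends on the shape of those algebras.

Where there is room, the plan can be carried out. Call a logic \emph{spacious}
if each of its rooted descriptive frames remains one of its frames when a new
endpoint is placed directly above the root. We show that every r.e.\ spacious
logic, and every finitely axiomatisable logic, is the logic of a base with a
single clause (Theorem~\ref{thm:positive}).

Where there is no room, a base can be far weaker than a Turing machine. A
finite subdirectly irreducible algebra of $L$ is \emph{maximal} if it embeds in
no larger one. A formula can name every element of such an algebra, and then no
atom is left over for any other purpose. Our main result,
Theorem~\ref{thm:main}, determines the effect of this on the logics that are
\emph{tabular above the root}, in whose rooted frames every point but the root
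has boundedly many successors. Such a logic is the logic of a base if and only
if it is r.e.\ and follows from one first-order sentence true in all its
maximal algebras.

The criterion has three consequences. First, there is a sequence of finite
frames $F_n$ such that the logic of $\{F_n : n \in S\}$ is the logic of a base
exactly when $S$ is ultimately periodic (Theorem~\ref{thm:periodic}). On this
family, bases have the power of finite automata. Second, some decidable logic
is the logic of no base. Third, the join of two logics of bases need not be the
logic of a base (Corollary~\ref{cor:failures}). We do not obtain a criterion
that covers all intermediate logics.

The nearest earlier work varies the semantics rather than the base. Stafford,
Piecha, and Schroeder-Heister~\cite{SPS} identify the logics of validity that
result from several choices of semantic clauses and of types of atomic rule. To
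our knowledge the logics of single finite programs have not been studied.

\subsection*{Organisation}

Section~\ref{sec:programs} recalls programs and provides them with suitable
Kripke models. Section~\ref{sec:algebras} collects the algebraic notions.
Section~\ref{sec:building} constructs bases for given logics.
Section~\ref{sec:main} proves the criterion and its consequences, and
Section~\ref{sec:discussion} considers their significance and their limits.

\section{Programs and their Models}
\label{sec:programs}

We begin with what is needed from~\cite{SiS}. Atoms $p, q, y, z, \ldots$ come
from a countably infinite set. With $A$ ranging over atoms and variables,
\emph{definite formulae} and \emph{goals} are given by
\begin{align*}
  D &::= A \mid G \supset D \mid D \cap D \mid \forall X\, D, \\
  G &::= A \mid D \supset G \mid G \cap G \mid G \cup G \mid \forall X\, G,
\end{align*}
where $\cap$ binds more tightly than $\supset$. A \emph{program}, or
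\emph{base}, is a finite set of closed definite formulae. The
\emph{elaboration} $[P]$ of a program $P$ is its closure under five steps: from
$D_1 \cap D_2$ to $D_i$; from $\forall X D$ to $D[p/X]$; from
$G \supset (D_1 \cap D_2)$ to $G \supset D_i$; from $G \supset \forall X D$ to
$G \supset D[p/X]$; and from $G \supset (G' \supset D)$ to
$G \cap G' \supset D$. The relation $\vdash_O$ is generated by the rules of
Figure~\ref{fig:search}.

\begin{figure}[t]
\hrule
\vspace{2mm}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\textsc{Fact} & $P \vdash_O p$ & if $p \in [P]$ \\
\textsc{Backchain} & $P \vdash_O p$ & if $G \supset p \in [P]$ and $P \vdash_O G$ \\
\textsc{And} & $P \vdash_O G_1 \cap G_2$ & if $P \vdash_O G_i$ for both $i$ \\
\textsc{Or} & $P \vdash_O G_1 \cup G_2$ & if $P \vdash_O G_i$ for some $i$ \\
\textsc{Augment} & $P \vdash_O D \supset G$ & if $P, D \vdash_O G$ \\
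\textsc{Generic} & $P \vdash_O \forall X\, G$ & if $P \vdash_O G[p/X]$ with $p$ not in $P$ or $G$
\end{tabular}
\vspace{2mm}
\hrule
\caption{The operational semantics of~\cite{SiS}.}
\label{fig:search}
\end{figure}

A formula without $\cup$ is \emph{neutral}, and may serve as a clause or as a
goal. Propositional formulae are encoded as neutral formulae by
\begin{gather*}
  \enc{p} = p, \qquad \enc{\bot} = \forall X\, X, \qquad
  \enc{\varphi \land \psi} = \enc{\varphi} \cap \enc{\psi}, \qquad
  \enc{\varphi \to \psi} = \enc{\varphi} \supset \enc{\psi}, \\
  \enc{\varphi \lor \psi} = \forall X \bigl( (\enc{\varphi} \supset X) \cap
  (\enc{\psi} \supset X) \supset X \bigr).
\end{gather*}
Support is defined by Sandqvist's clauses, with extensions ranging over
programs. We use it only through the following theorem.

\begin{theorem}[Gheorghiu {\cite[Theorem 4.2, Corollary 4.9]{SiS}}]
\label{thm:sis}
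For every base $\Bas$ and formula $\varphi$, we have $\Vdash_{\Bas} \varphi$ iff
$\Bas \vdash_O \enc{\varphi}$. The empty base supports exactly the
intuitionistic theorems.
\end{theorem}

Derivability is preserved, without increase of height, by renaming atoms and by
enlarging the program. It also satisfies inversion, and identity and cut for
neutral formulae~\cite[Lemmas 2.12--2.14, 4.6, 4.8]{SiS}. On neutral formulae it
is therefore closed under the natural deduction rules for $\supset$, $\cap$, and
$\forall$, with instantiation at atoms. We use these facts freely. An infinite
set of clauses derives whatever one of its finite subsets derives.

\subsection*{Two reductions}

Our negative results concern all bases, so we first dispose of $\cup$.

\begin{lemma}[Neutral bases]
\label{lem:neutral}
For every base there is a base of neutral formulae that supports the same
formulae.
\end{lemma}

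\begin{proof}
Assign a neutral formula $D^\natural$ to each definite formula, and a finite
non-empty list $G^\sharp$ of neutral formulae to each goal. Put
$A^\natural = A$ and $A^\sharp = (A)$. Let $\natural$ commute with $\cap$ and
$\forall$, and let $(G \supset D)^\natural$ be the conjunction of the formulae
$N \supset D^\natural$ with $N \in G^\sharp$. The lists for $D \supset G$,
$G \cap G'$, and $\forall X G$ consist respectively of the formulae
$D^\natural \supset N$, $N \cap N'$, and $\forall X N$, where $N \in G^\sharp$
and $N' \in G'^\sharp$. The list for $G \cup G'$ is the concatenation of
$G^\sharp$ and $G'^\sharp$. These operations fix neutral formulae and commute
with the substitution of atoms for variables.

The same atoms belong to $[P]$ and to $[P^\natural]$. The implications with
atomic head in $[P^\natural]$ are exactly the formulae $N \supset p$ with
$G \supset p \in [P]$ and $N \in G^\sharp$. Both facts are seen by following the
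five steps of elaboration. The first four commute with the translation, and the
fifth corresponds to the steps from $N \supset (N' \supset D^\natural)$ to
$N \cap N' \supset D^\natural$.

It follows that $P \vdash_O G$ iff $P^\natural \vdash_O N$ for some
$N \in G^\sharp$. From left to right, use induction on the derivation. From
right to left, use induction on its height and then on $G$. In each direction
\textsc{Or} corresponds to the choice of $N$, and every other rule corresponds
to itself, after renaming the fresh atom in the case of \textsc{Generic}. Now
take $G = \enc{\varphi}$ and apply Theorem~\ref{thm:sis}.
\end{proof}

From here on, all clauses and goals are neutral.

\begin{lemma}[Failure at an atom]
\label{lem:atom}
Suppose $\Gamma$ mentions finitely many atoms and $\Gamma \nvdash_O N$. There are
an extension $\Gamma'$ of $\Gamma$ by finitely many clauses and an atom $y$ such
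that $\Gamma' \nvdash_O y$ and $\Gamma' \vdash_O N \supset y$.
\end{lemma}

\begin{proof}
Use induction on the size of $N$. If $N$ is an atom, take $y = N$. For a
conjunction, apply the induction hypothesis to an underivable conjunct. For
$N_1 \supset N_2$, apply it to $\Gamma \cup \{N_1\}$ and $N_2$. For
$\forall X N_1$, apply it to $N_1[p/X]$ with $p$ fresh.
\end{proof}

\subsection*{Models}

We use Kripke models with a domain of propositions at each world, in the manner
of Gabbay~\cite{Gabbay}, but without any comprehension condition.

\begin{definition}[Model]
Let $W$ be a poset, with a set $D_w$ for each $w \in W$ and functorial
transition maps $D_w \to D_v$ for $w \leq v$. Let some elements of each $D_w$ be
designated \emph{true}, and let the maps preserve truth. Forcing of neutral
formulae with parameters is defined as usual: $\supset$ quantifies over the
worlds $v \geq w$, and $\forall$ over those worlds and their domains. This
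structure is a \emph{model} if each $w$ has a \emph{witness}: an element
$c \in D_w$, not true at $w$, such that $w$ forces $N$ or $N \supset c$ for
every $N$ with parameters in $D_w$.
\end{definition}

We write $w \models N$ for forcing. An element that is not true at $w$, but is
true at all strictly later worlds, is a witness for $w$. Elements that imply
each other at $w$ are interchangeable in formulae forced there.

Instantiation at a witness shows that no world forces $\enc{\bot}$, and that a
world forces $\enc{\varphi \lor \psi}$ just in case it forces $\enc{\varphi}$ or
$\enc{\psi}$. Encoded formulae thus obey Kripke's clauses for all the
connectives, and we write $w \models \varphi$ for $w \models \enc{\varphi}$.

\begin{proposition}
\label{prop:models}
$P \vdash_O N$ iff, at every world of every model, each interpretation of the
atoms that forces $P$ forces $N$.
\end{proposition}

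\begin{proof}
A world forcing $P$ forces every member of $[P]$, so soundness follows by
induction on derivations. At \textsc{Generic}, the fresh atom is reinterpreted
as the given element of a later world.

For completeness, take as worlds the pairs $(\Sigma, \Gamma)$, ordered by
inclusion in both coordinates, where $\Sigma$ is a finite set of atoms and, for
some $c \in \Sigma$, the set $\Gamma$ is maximal among the sets of closed neutral
formulae over $\Sigma$ that do not derive $c$. The domain is $\Sigma$, and its
true elements are those in $\Gamma$. By maximality, $\Gamma$ is deductively
closed over $\Sigma$ and contains $N$ or $N \supset c$ for each $N$ over
$\Sigma$.

Suppose $\Gamma_0 \nvdash_O N$, with finitely many atoms involved. By
Lemma~\ref{lem:atom} and Zorn's lemma, some world has those atoms in its domain,
includes $\Gamma_0$, and omits $N$. Induction on size now shows that
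$(\Sigma, \Gamma) \models N$ iff $N \in \Gamma$. If
$N_1 \supset N_2 \notin \Gamma$, apply the observation just made to
$\Gamma \cup \{N_1\}$ and $N_2$. If $\forall X N_1 \notin \Gamma$, apply it to
$\Gamma$ and $N_1[p/X]$ with $p \notin \Sigma$. The other cases follow from
deductive closure. Hence $c$ is a witness, and every underivable query fails at
some world of this model.
\end{proof}

Bases that are maximal in not deriving an atom were used by
Makinson~\cite{Makinson} in the classical case.

\section{Logics and Algebras}
\label{sec:algebras}

A \emph{logic} is a consistent set of formulae that contains the intuitionistic
theorems and is closed under modus ponens and substitution. An
\emph{$L$-algebra} is a Heyting algebra validating $L$. For the standard facts
in this section, see Chagrov and Zakharyaschev~\cite{CZ}.

A Heyting algebra is subdirectly irreducible (\emph{s.i.}) iff it has a greatest
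element below $1$. We always call that element $c$. Equivalently, the algebra is
$\bC^+$, the result of adding a new top to a Heyting algebra $\bC$. Every proper
quotient of $\bC^+$ sends $c$ to $1$ and is a quotient of $\bC$. If
$a \nleq b$ in a Heyting algebra, then some s.i.\ quotient sends $a$, but not
$b$, to $1$.

A \emph{frame} $F$ is a poset, and $\Up(F)$ is its algebra of upsets. The root
of a rooted frame is written $o$. The \emph{cone} of a point $x$ is $\up x$, and
it is \emph{proper} if $x \neq o$. The \emph{initial} points are the minimal
points of $F \setminus \{o\}$. The finite s.i.\ algebras are the algebras
$\Up(F)$ with $F$ finite and rooted, and embeddings between them are dual to
surjective p-morphisms. Each finite s.i.\ algebra $\bA$ has a \emph{Jankov
formula}~\cite{Jankov}, which fails in $\bH$ iff $\bA$ embeds in an s.i.\
quotient of $\bH$.

For a logic $L$, let $\Delta(L)$ be the logic axiomatised by the formulae
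$p \lor (p \to \varphi)$, where $\varphi \in L$ and $p$ does not occur in
$\varphi$. This is Hosoi's operator; see~\cite{HO}. Evaluating $p$ at $c$ shows
that $\bC^+$ validates $\Delta(L)$ iff $\bC$ validates $L$.

\begin{definition}
Let $L$ be a logic.
\begin{enumerate}
\item[(i)] $L$ is \emph{spacious} if $(\bC \times \two)^+$ is an $L$-algebra
whenever $\bC^+$ is.
\item[(ii)] $L$ is \emph{tabular above the root} if $L \supseteq \Delta(L_0)$,
where $L_0$ is the logic of some finite algebra.
\item[(iii)] A finite s.i.\ $L$-algebra is \emph{maximal} if it embeds in no
larger finite s.i.\ $L$-algebra.
\end{enumerate}
\end{definition}

Dually, the operation in (i) adds a point that is both initial and maximal. In
case (ii), J\'onsson's lemma~\cite{Jonsson} gives a number $k$ such that every
proper s.i.\ quotient of an s.i.\ $L$-algebra is the algebra of a frame with at
most $k$ points. We call $k$ a \emph{bound} for $L$. The $n$-generated s.i.\
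$L$-algebras are then of bounded size for each $n$, because the $n$-generated
$L_0$-algebras are. So every $L$-algebra is locally finite, and $L$ is
determined by its finite s.i.\ algebras.

The atoms available at a world need not be closed under the connectives. The
next definition allows for this.

\begin{definition}[Marked algebra]
A \emph{marked algebra} $(\bH, M)$ is an s.i.\ algebra $\bH$ with a generating
set $M$ containing $c$. For a first-order sentence $\sigma$ in the language of
Heyting algebras, $(\bH, M) \models \sigma$ means that $\sigma$ holds when its
terms are evaluated in $\bH$ and its quantifiers range over $M$.
\end{definition}

There is a sentence $\mu$ saying that $M$ contains $0$ and is closed under
$\land$, $\lor$, and $\to$. Thus $(\bH, M) \models \mu \land \sigma$ iff $M$ is
all of $\bH$ and $\bH \models \sigma$ in the ordinary sense.

\section{Building a Base}
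\label{sec:building}

This section proves the positive result.

\begin{theorem}
\label{thm:positive}
Let $L$ be finitely axiomatisable, or r.e.\ and spacious. Then $L$ is the logic
of a base consisting of one clause without atoms.
\end{theorem}

Since $\bC \times \two$ validates any logic that $\bC$ validates, $\Delta(L)$ is
always spacious. Every r.e.\ logic is therefore one step away from the logic of
a base.

\begin{corollary}
For every r.e.\ logic $L$, the logic $\Delta(L)$ is the logic of a base.
\end{corollary}

Even the finitely axiomatisable case needs an argument. The quantifier is
instantiated only at atoms~\cite[Remark 4.5]{SiS}, so one cannot obtain the
substitution instances of an axiom just by instantiating its universal closure.
The proof has two parts. We first turn a sentence about marked algebras into a
clause, and then find a suitable sentence.

\subsection*{From a sentence to a clause}

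Identify first-order variables with propositional variables, and Heyting terms
with propositional formulae. For a further variable $Z$, put
\begin{align*}
  (s = t)^Z &= (\enc{s \leftrightarrow t} \supset Z) \supset Z, &
  (\lnot \alpha)^Z &= \alpha^Z \supset Z, \\
  (\alpha \land \beta)^Z &= \alpha^Z \cap \beta^Z, &
  (\forall X \alpha)^Z &= \forall X\, \alpha^Z.
\end{align*}
The other first-order connectives are defined classically. This is the
G\"odel--Gentzen translation with $Z$ in place of falsum, as in
Friedman~\cite{Friedman}. The usual induction shows that, if $N$ is a closed
instance of $\alpha^z$, then $(N \supset z) \supset z \vdash_O N$. We call this
\emph{stability}. For a sentence $\sigma$, define
\[
  B_\sigma \;=\; \forall Y \Bigl( \forall Z \bigl( \sigma^Z \cap (Y \supset Z)
  \supset Z \bigr) \supset Y \Bigr).
\]
In terms of continuations, the clause says that to establish $Y$ it is enough to
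deal with those answers $Z$ relative to which $\sigma$ holds.

\begin{proposition}
\label{prop:clause}
Let $L$ be a logic, $\sigma$ a sentence, and $\mathcal{S}$ a class of s.i.\
$L$-algebras closed under isomorphism. Suppose that:
\begin{enumerate}
\item[(a)] if $(\bH, M) \models \sigma$, then $\bH$ is an $L$-algebra;
\item[(b)] every formula outside $L$ fails in some member of $\mathcal{S}$;
\item[(c)] for every $\bA \in \mathcal{S}$ there is $(\bH, M) \models \sigma$
such that $\bA$ is a subalgebra of $\bH$ contained in $M$, and every proper
s.i.\ quotient of $\bH$ is in $\mathcal{S}$.
\end{enumerate}
Then $L$ is the logic of $\{B_\sigma\}$.
\end{proposition}

\begin{proof}
\textbf{An unsupported formula is not in $L$.}
Suppose $B_\sigma \nvdash_O \enc{\varphi}$. Lemma~\ref{lem:atom} gives a program
$P$ containing $B_\sigma$ and an atom $y$ with $P \nvdash_O y$ and
$P \vdash_O \enc{\varphi} \supset y$. The body of the instance of $B_\sigma$ at
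$y$ is then underivable. So, for fresh $z$, the program
$P_0 = P \cup \{\sigma^z, y \supset z\}$ does not derive $z$.

List the closed neutral formulae as $N_0, N_1, \ldots$. If
$P_i, N_i \nvdash_O z$, obtain $P_{i+1}$ by adding $N_i$. Otherwise, if $N_i$ is
a closed instance $\forall X N$ of some $(\forall X \alpha)^z$, add
$N[p/X] \supset z$ with $p$ fresh. This does not make $z$ derivable. If it did,
stability would give $P_i \vdash_O N[p/X]$, hence $P_i \vdash_O N_i$, hence
$P_i \vdash_O z$. In the remaining case add nothing.

The union $\Gamma$ of the $P_i$ is deductively closed, and contains exactly one
of $N$ and $N \supset z$ for each closed $N$. By Theorem~\ref{thm:sis}, the set
$\{\psi : \enc{\psi} \in \Gamma\}$ is an intuitionistic theory. It omits $z$ and
$\varphi$, and contains $\psi$ or $\psi \to z$ for each $\psi$. Its Lindenbaum
algebra $\bH$ is therefore s.i., with $c$ the class of $z$, and refutes
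$\varphi$. Let $M$ consist of the classes of the atoms. By induction on
$\alpha$, a tuple of atoms satisfies $\alpha$ in $(\bH, M)$ iff the corresponding
instance of $\alpha^z$ is in $\Gamma$; the added clauses $N[p/X] \supset z$
provide the counterexamples for $\forall$. So $(\bH, M) \models \sigma$, and (a)
gives $\varphi \notin L$.

\medskip
\noindent\textbf{A formula outside $L$ is unsupported.}
Let $\varphi$ fail in $\bA \in \mathcal{S}$. We build a tree whose nodes carry
marked algebras. The root carries one supplied by (c) for $\bA$. A node carrying
$(\bH, M)$ has a child for each proper s.i.\ quotient $\bA'$ of $\bH$, and the
child carries a marked algebra $(\bH', M')$ supplied by (c) for $\bA'$. The
domain at the node is $M$, an element is true iff it equals $1$, and the
transition $M \to M'$ is the restriction of $\bH \to \bA' \subseteq \bH'$. At
each node, $c$ is not true but becomes true at every child. The tree is
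therefore a model.

For a valuation $\nu$ in $M$, the node forces $\psi$ under $\nu$ iff
$\nu(\psi) = 1$. This is proved by induction on $\psi$. The case of $\lor$ holds
because $\bH$ is s.i. If $\nu(\psi_1) \leq \nu(\psi_2)$, the inequality persists
along the transitions, so $\psi_1 \to \psi_2$ is forced. If not, then either
$\nu(\psi_1) = 1$ and the node itself refutes the implication, or some proper
s.i.\ quotient sends $\nu(\psi_1)$ but not $\nu(\psi_2)$ to $1$ and a child
refutes it. The other cases are immediate.

Each $\alpha^Z$ is forced wherever $Z$ is true. It follows by induction that a
node forces an instance of $\alpha^c$ iff its marked algebra satisfies the
corresponding instance of $\alpha$. In particular it forces $\sigma^c$. If $Y$ is
not true at the node, then the node also forces $Y \supset c$, and so refutes
the body of $B_\sigma$ at $Y$. Hence $B_\sigma$ is forced everywhere. The root
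refutes $\varphi$ under a valuation in $\bA$, so
Proposition~\ref{prop:models} gives $B_\sigma \nvdash_O \enc{\varphi}$.
\end{proof}

\subsection*{Room for a computation}

For infinitely many axioms we use the theorem of Craig and Vaught~\cite{CV},
which strengthens that of Kleene~\cite{Kleene}: \emph{if an r.e.\ theory in a
finite first-order language has only infinite models, then its models are
exactly the reducts of the models of one sentence with finitely many further
relation symbols.} One further symbol suffices, since relations $R_j$ on an
infinite set can be recovered from the relation
$\bigwedge_j (R_j(\bar{x}_j) \leftrightarrow y_j = y_j')$. Our task is to store
that relation in the marking.

For a set $U$ of initial points of a rooted frame $F$, write $\overline{U}$ for
the upset $F \setminus (\{o\} \cup U)$.

\begin{definition}[Room]
Let $\bA \subseteq \bH \subseteq \Up(F)$ be subalgebras, with $F$ rooted and
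$\bH$ infinite. Then $\bH$ has \emph{$(m,k)$-room over $\bA$} if there are
pairwise disjoint sets $T, U_1, \ldots, U_m$ of initial points, with
$|T| = m + 2$, such that:
\begin{enumerate}
\item[(i)] each member of $\bA$ includes $T$ or is disjoint from it;
\item[(ii)] $|\up t| \leq k$ for $t \in T$, and
$\up U_i \cap \up U_j \subseteq \up T$ for $i \neq j$;
\item[(iii)] $\up U$ and $\overline{U}$ belong to $\bH$ whenever $U$ is some
$U_i$ or a subset of $T$;
\item[(iv)] the members of $\bH$ have $|\bH|$ distinct traces on each $U_i$.
\end{enumerate}
\end{definition}

Such an algebra is s.i., with $c = \overline{\emptyset}$.

\begin{lemma}[Storage]
\label{lem:storage}
For every r.e.\ logic $L$ and every $k$, there are a number $m$ and a sentence
$\sigma_{L,k}$ with the following properties.
\begin{enumerate}
\item[(a)] If $(\bH, M) \models \sigma_{L,k}$, then $\bH$ is an $L$-algebra.
\item[(b)] If an $L$-algebra $\bH$ has $(m,k)$-room over $\bA$, then
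$(\bH, M) \models \sigma_{L,k}$ for some marking $M \supseteq \bA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta(R)$ be a Craig--Vaught sentence for the infinite $L$-algebras, with
$R$ of arity $r \geq 1$, and put $m = 3r$. Suppose $\bH$ has $(m,k)$-room over
$\bA$, and let $R \subseteq \bH^r$ be arbitrary. We find a marking from which
$R$ is definable.

Write $T = \{t_*, t_0, \ldots, t_m\}$. For $g \in \bH$ and $0 \leq i \leq m$, put
\[
  \langle g \rangle_i = (g \lor \up T) \land \overline{T \setminus \{t_*, t_i\}}.
\]
This element meets $T$ in $\{t_*, t_i\}$ and agrees with $g$ outside
$\{o\} \cup \up T$. For $1 \leq i \leq m$, let $E_i$ be the interval
$[\overline{U_i}, c]$ of $\bH$. Its members correspond to the traces on $U_i$,
so by (iv) there is a surjection $f_i \colon E_i \to \bH$. Write $g \sim_i g'$ if
$g$ and $g'$ agree outside $\{o\} \cup \up T \cup \up U_i$. For $e \in E_i$ and
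$\bar{e} \in E_1 \times \cdots \times E_m$, define
\[
  \kappa_i(g, e) = \langle (g \lor \up U_i) \land e \rangle_i, \qquad
  \kappa_0(\bar{e}) = \langle e_1 \land \cdots \land e_m \rangle_0 .
\]
Codes with different subscripts differ on $T$. Each $U_i$ is disjoint from
$\up T$, since its points are initial. Hence $\kappa_0$ is injective, and
$\kappa_i(g, e) = \kappa_i(g', e')$ iff $e = e'$ and $g \sim_i g'$.

The \emph{residue} of $g$ is $1$ if $g = 1$, and $g \land \up T$ otherwise. There
are at most $2^{k(m+2)} + 1$ residues. By (ii), $g$ is determined by its residue
together with its classes under any two of the relations $\sim_i$. In each
$E_{3l}$, choose distinct names for the residues. Say that $\bar{e}$
\emph{describes} $(g_1, \ldots, g_r)$ if, for each $l$, the element $e_{3l}$
names the residue of $g_l$, and $f_i(e_i) \sim_i g_l$ for
$i \in \{3l-2, 3l-1\}$. Every tuple has a description, and no $\bar{e}$ describes
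two tuples.

Let $M$ consist of:
\begin{itemize}
\item every $g \in \bH$ with $|g \cap T| \neq 2$;
\item every $\kappa_i(f_i(e), e)$ with $1 \leq i \leq m$ and $e \in E_i$;
\item every $\kappa_0(\bar{e})$ such that $\bar{e}$ describes a member of $R$.
\end{itemize}
Then $M$ contains $c$, and it includes $\bA$ by (i). Every element of $\bH$ is a
join of two members of $M$: if $g \cap T = \{t, t'\}$ with $t \neq t'$, then
$g = (g \land \overline{\{t\}}) \lor (g \land \overline{\{t'\}})$. Moreover
$f_i(e) \sim_i g$ iff $\kappa_i(g, e) \in M$, and a tuple is in $R$ iff it has a
description $\bar{e}$ with $\kappa_0(\bar{e}) \in M$.

So $R$ is defined in $\bH$, with a predicate for $M$, by a first-order formula
$\rho$. Its parameters are the elements in (iii), the residues, and their names.
Padding the list of residues by repetition makes $\rho$ depend only on $r$ and
$k$.

Let $\sigma_{L,k}$ say that the joins of two members of $M$ form a subalgebra,
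necessarily all of $\bH$, and that for some parameters the relation defined by
$\rho$ satisfies $\theta$. This can be said with quantifiers over $M$ alone, by
replacing each variable over $\bH$ with a join of two variables. Now (a) and (b)
follow from the choice of $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Apply Proposition~\ref{prop:clause}, with $\mathcal{S}$ the class of all s.i.\
$L$-algebras. If $L$ is finitely axiomatisable, let $\sigma$ be the conjunction
of $\mu$ and the identities expressing the axioms.

If $L$ is r.e.\ and spacious, let $\sigma = \sigma_{L,1}$, with $m$ as in
Lemma~\ref{lem:storage}. Given $\bA = \bC^+$ in $\mathcal{S}$, let $V$ be a
disjoint union $T \cup U_1 \cup \cdots \cup U_m$, where $|T| = m + 2$ and the
$U_i$ have a common infinite cardinality $\lambda \geq |\bC|$. Put
$\bH = (\bC \times \mathcal{P}(V))^+$. This is a directed union of algebras
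$(\bC \times \two^n)^+$, so it is an $L$-algebra.

If $\bC$ is non-trivial, a homomorphism $h \colon \bC \to \{\emptyset, V\}$ gives
an embedding of $\bA$ in $\bH$, by $a \mapsto (a, h(a))$ on $\bC$. Otherwise
$\bA = \two$, which also embeds. Represent $\bH$ on the frame consisting of a
root, the prime filters of $\bC$, and the points of $V$, each of the last being
initial and maximal. Since $|\bH| = 2^\lambda$, the algebra $\bH$ has
$(m,1)$-room over $\bA$. Lemma~\ref{lem:storage} now gives conditions (a) and (c)
of the proposition, and (b) is immediate.
\end{proof}

\section{The Criterion and the Main Theorem}
\label{sec:main}

A spacious logic has no maximal algebras. For logics that are tabular above the
root, maximal algebras turn out to be the only obstacle beyond enumerability.

\begin{theorem}[The logic of a base]
\label{thm:main}
Let $L$ be tabular above the root. The following are equivalent:
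\begin{enumerate}
\item[(i)] $L$ is the logic of a base;
\item[(ii)] $L$ is the logic of a base consisting of one clause without atoms;
\item[(iii)] $L$ is r.e., and there is a first-order sentence in the language of
Heyting algebras that holds in every maximal $L$-algebra and whose s.i.\ models
are all $L$-algebras.
\end{enumerate}
\end{theorem}

An example shows how restrictive (iii) can be. For $n \geq 2$, let $F_n$ have a
root $o$, points $a_i, b_i$ for $0 \leq i \leq n$, and points $d_i, e_i$ for
$1 \leq i \leq n$. Above the root, the order is generated by
\[
  e_i < a_{i-1},\ b_{i-1},\ a_i,\ b_i,\ d_i
  \qquad\text{and, for even $i$,}\qquad d_i < a_i .
\]
So $F_n$ is a row of $n$ six-point cones of two alternating shapes, in which
neighbours share two maximal points. For non-empty
$S \subseteq \{2, 3, \ldots\}$, let $K_S$ be the logic of
$\{F_n : n \in S\}$. It is tabular above the root: take $L_0$ to be the logic of
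the two six-point cones.

\begin{theorem}
\label{thm:periodic}
$K_S$ is the logic of a base if and only if $S$ is ultimately periodic.
\end{theorem}

We prove Theorem~\ref{thm:main} first. The work lies in extracting a sentence
from an arbitrary base. The difficulty is that the worlds of a model may have
new atoms, and may be arranged in ways that no propositional formula detects,
whereas the base can detect them. Two lemmas show that their effect is confined
to a bounded amount of information on each proper cone.

\subsection*{Decorations}

Let $L$ be tabular above the root, with bound $k$, and let it be the logic of
$\Bas$. By Lemma~\ref{lem:neutral} we may take $\Bas$ to be a single neutral
formula. Let $N_0$ be that formula with its atoms replaced by new variables. Let
$\Phi$ be the set of subformulae of $N_0$, and let $X_1, \ldots, X_n$ be all the
variables in it.

Call an s.i.\ algebra $\bA$ \emph{spatial} if each inequality $a \nleq b$ is
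witnessed by a join-prime element below $a$ and not below $b$, and each
join-prime other than $1$ has at most $k$ join-primes below it, itself included.
This is a first-order condition, and every finite s.i.\ $L$-algebra satisfies
it. The join-primes of a spatial algebra, in the reverse order, form a rooted
frame $F$ whose proper cones have at most $k$ points. The map
$a \mapsto \{x : x \leq a\}$ is a Heyting embedding of $\bA$ in $\Up(F)$, and we
identify $\bA$ with its image.

\begin{definition}[Germs and decorations]
A \emph{germ} consists of a rooted poset $Q$ on $\{1, \ldots, j\}$ with
$j \leq k$, a model with root $v$, and a map $\eta \colon \Up(Q) \to D_v$ such
that, for every formula $\varphi$ and valuation $\nu$ in $\Up(Q)$,
\[
  v \models \varphi \text{ under } \eta \circ \nu
  \qquad\text{iff}\qquad \nu(\varphi) = 1.
\]
Its \emph{profile} is the pair $(Q, \Theta)$, where
\[
  \Theta = \{ (N, \bar{b}) \in \Phi \times \Up(Q)^n : v \models N[\eta\bar{b}] \}.
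\]
A \emph{decoration} of a spatial algebra with frame $F$ is a set of triples
$(Q, \Theta, \iota)$, where $(Q, \Theta)$ is the profile of a germ and $\iota$ is
an isomorphism of $Q$ onto a proper cone of $F$. Every proper cone must be the
range of at least one $\iota$.
\end{definition}

There are only finitely many profiles. Given a decoration of $\bA$, a formula
$N \in \Phi$, and $\bar{a} \in \bA^n$, say that $N[\bar{a}]$ \emph{holds above}
if $(N, \iota^{-1}\bar{a}) \in \Theta$ for every triple $(Q, \Theta, \iota)$ of
the decoration. Define \emph{acceptance} by recursion:
\begin{itemize}
\item $X_i[\bar{a}]$ is accepted iff $a_i = 1$;
\item $(N \cap N')[\bar{a}]$ is accepted iff $N[\bar{a}]$ and $N'[\bar{a}]$ are;
\item $(N \supset N')[\bar{a}]$ is accepted iff it holds above, and
$N'[\bar{a}]$ is accepted if $N[\bar{a}]$ is;
\item $(\forall X_i N)[\bar{a}]$ is accepted iff it holds above, and
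$N[\bar{a}']$ is accepted for every $\bar{a}'$ that differs from $\bar{a}$ at
most at $i$.
\end{itemize}
The decoration is \emph{good} if $N_0[\bar{a}]$ is accepted for some $\bar{a}$.

\begin{lemma}[Gluing]
\label{lem:glue}
A spatial algebra with a good decoration is an $L$-algebra.
\end{lemma}

\begin{proof}
For each triple $(Q, \Theta, \iota)$, take a separate copy of a germ with that
profile. Place below all of them a new world $w$ with domain $\bA$, at which only
$1$ is true. The transition to the root of a germ is
$a \mapsto \eta(\iota^{-1}a)$. It sends both $1$ and $c$ to the true element
$\eta(1)$. So $c$ is a witness for $w$, and we have a model. The clauses for
acceptance are exactly the clauses for forcing at $w$. Hence $w$ forces $\Bas$
under some interpretation of its atoms.

For a valuation $\nu$ in $\bA$, we claim that $w \models \varphi$ under $\nu$ iff
$\nu(\varphi) = 1$. Only the inductive step for $\varphi \to \psi$ needs comment.
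We have $\nu(\varphi \to \psi) = 1$ iff two conditions hold: $\nu(\varphi) = 1$
implies $\nu(\psi) = 1$, and $\nu(\varphi \to \psi)$ includes every proper cone.
The first is handled by the induction hypothesis. Each map
$a \mapsto \iota^{-1}a$ is a homomorphism, and every proper cone is the range of
some $\iota$. So the second holds iff the root of every attached germ forces
$\varphi \to \psi$. This proves the claim.

Let $\varphi \in L$, with its atoms renamed apart from those of $\Bas$. Then
$\Bas \vdash_O \enc{\varphi}$, so $w$ forces $\varphi$ under every valuation, by
Proposition~\ref{prop:models}. By the claim, $\bA$ validates $\varphi$.
\end{proof}

\begin{lemma}[Extraction]
\label{lem:extract}
Every maximal $L$-algebra has a good decoration.
\end{lemma}

\begin{proof}
Let $\bA = \Up(F)$ be maximal. Choose distinct atoms $q$ and $p_a$, for
$a \in \bA$, that do not occur in $\Bas$. Let $\delta$ be Jankov's diagram of
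$\bA$: the conjunction of $p_0 \leftrightarrow \bot$ and all formulae
$p_{a \circ b} \leftrightarrow (p_a \circ p_b)$ with
$\circ \in \{\land, \lor, \to\}$. Then $\delta \to p_c \notin L$, since it fails
in $\bA$. On the other hand,
\begin{equation}
\label{eq:exhaust}
  \delta \to \Bigl( p_c \lor \bigvee_{a \in \bA} (q \leftrightarrow p_a) \Bigr)
  \;\in\; L.
\end{equation}
For otherwise some valuation $\nu$ in a finite s.i.\ $L$-algebra gives $\delta$
the value $1$ and the consequent a smaller value. Then $a \mapsto \nu(p_a)$ is a
homomorphism. It is injective because $\nu(p_c) \neq 1$, and its range omits
$\nu(q)$. This contradicts maximality.

By Proposition~\ref{prop:models}, some world $w$ of some model forces $\Bas$ and
$\delta$ but not $p_c$. Let $W_0$ be the set of worlds $v \geq w$ that do not
force $p_c$. Since $q$ does not occur in $\Bas$, the formula in
\eqref{eq:exhaust} is forced at every $v \geq w$ for every value of $q$. So, at
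each $v \in W_0$, every element of $D_v$ is equivalent to some $p_a$.

The finite set
\[
  \{ (N, \bar{a}) \in \Phi \times \bA^n : v \models N[p_{a_1}, \ldots, p_{a_n}] \}
\]
increases with $v$. Replace $w$ by a member of $W_0$ at which it is maximal, and
shrink $W_0$ accordingly. The set is now the same for all $v \in W_0$.

Consider $v \geq w$ outside $W_0$. By $\delta$, the set $\{a : v \models p_a\}$
is a prime filter of $\bA$. It contains $c$, so it consists of the upsets
containing some point $x \neq o$. Choose an isomorphism
$\iota \colon Q \to \up x$, and let $\eta(b)$ be the value of $p_{\iota[b]}$ at
$v$. By $\delta$, a formula in the $p_a$ is forced at $v$ iff its value in $\bA$
contains $x$. Hence $Q$, the submodel generated by $v$, and $\eta$ form a germ,
and $p_a$ is equivalent at $v$ to $\eta(\iota^{-1}a)$.

Collect the resulting triples $(Q, \Theta, \iota)$. Every $x \neq o$ is
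represented. Indeed, $w$ forces $p_a$ only for $a = 1$, so it refutes
$p_{\up x} \to p_{\up x \setminus \{x\}}$, and a world witnessing this determines
the point $x$. The triples thus form a decoration.

By induction on $N \in \Phi$, we show that $N[\bar{a}]$ is accepted iff
$w \models N[p_{a_1}, \ldots, p_{a_n}]$. Variables and conjunctions are
immediate. For $\supset$ and $\forall$, divide the worlds $v \geq w$ into those
in $W_0$ and the rest. The rest form an upset, and the forcing condition over
them says that the formula holds above. The worlds of $W_0$ all agree with $w$
on instances of $\Phi$, and have only the $p_a$ as elements up to equivalence.
The forcing condition over them is therefore the other half of the clause for
acceptance.

Finally, $w$ forces $\Bas$, and each atom of $\Bas$ is equivalent at $w$ to some
$p_a$. So the decoration is good.
\end{proof}

\subsection*{Proof of the main theorem}

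Two facts about monadic second-order (MSO) logic are needed. First, on finite
rooted frames whose proper cones have at most $k$ points, MSO logic on $F$ and
first-order logic on $\Up(F)$ translate uniformly into each other. Points are
join-primes, a set of points is a union of $k + 1$ antichains, and an antichain
is the set of minimal points of an upset.

The second is a theorem of Courcelle~\cite{Courcelle}: \emph{for each $k$ there
is an MSO formula with set parameters, in which sets of vertices and of
hyperedges may both be used, that in every finite hypergraph of rank at most $k$
defines, for suitable parameters, a linear order on each hyperedge.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (i).

\medskip
\noindent\textbf{From (i) to (iii).}
By Theorem~\ref{thm:sis}, $L$ is r.e. Regard a decoration as a finite family of
relations on points. There is one for each profile, consisting of the tuples
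$(\iota(1), \ldots, \iota(j))$. Since $\Phi$ and the set of profiles are finite,
there is a first-order sentence, in the language of Heyting algebras with these
relations added, saying that they form a good decoration.

For a finite frame $F$, apply Courcelle's theorem to the hypergraph of its proper
cones, each cone being named by its root. This orders every proper cone. A tuple
enumerating a cone is then specified by the root of the cone and a permutation.
So any decoration is specified by a fixed number of subsets of $F$. Consequently
there are first-order formulae, independent of $F$, that define any given
decoration of a finite spatial algebra $\Up(F)$ from suitable parameters.

Let $\sigma$ say that the algebra is spatial and that, for some parameters, these
formulae define a good decoration. By Lemma~\ref{lem:extract}, $\sigma$ holds in
every maximal $L$-algebra. By Lemma~\ref{lem:glue}, each of its s.i.\ models,
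finite or infinite, is an $L$-algebra.

\medskip
\noindent\textbf{From (iii) to (ii).}
Let $\sigma_0$ be the sentence in (iii) and $k$ a bound for $L$. Take $m$ and
$\sigma_{L,k}$ from Lemma~\ref{lem:storage}. We apply
Proposition~\ref{prop:clause} to $(\mu \land \sigma_0) \lor \sigma_{L,k}$, with
$\mathcal{S}$ the class of finite s.i.\ $L$-algebras. Conditions (a) and (b)
hold, and every proper s.i.\ quotient of an s.i.\ $L$-algebra is in
$\mathcal{S}$. It remains to find a marked algebra for each
$\bA \in \mathcal{S}$.

If $\bA$ embeds in a maximal algebra, take that algebra and mark all its
elements. Otherwise $\bA$ embeds in $L$-algebras $\Up(F)$ with $F$ finite, rooted,
and arbitrarily large. Such a frame has at least $(|F| - 1)/k$ initial points.
By the pigeonhole principle and the sunflower lemma~\cite{ER}, for each $j$ one
of these frames has $m + 2 + mj$ initial points that lie in the same members of
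$\bA$, and whose cones have the same pairwise intersection. Divide them into a
set $T$ of size $m + 2$ and sets $U_1, \ldots, U_m$ of size $j$. Conditions
(i)--(iii) in the definition of room hold.

Take a non-principal ultraproduct over $j$. The ultraproduct $\bH$ of the
algebras is an $L$-algebra containing $\bA$. It is a subalgebra of the algebra of
upsets of the ultraproduct of the frames, and conditions (i)--(iii) persist by
\L o\'s's theorem. Both $\bH$ and its set of traces on each $U_i$ are infinite
ultraproducts of countably many finite sets, so both have cardinality
$2^{\aleph_0}$. Thus $\bH$ has $(m,k)$-room over $\bA$, and
Lemma~\ref{lem:storage} supplies the marking.
\end{proof}

\begin{remark}
The proof of (iii) uses the agreement of $L$ with support only on formulae that
share no atom with the base. So, for these logics, nothing is gained by reserving
finitely many auxiliary atoms and disregarding the formulae that contain them.
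\end{remark}

\subsection*{Periodicity}

We return to the frames $F_n$.

\begin{lemma}
\label{lem:rigid}
If some cone of $F_m$ maps onto $F_n$ by a p-morphism, then $m = n$.
Consequently $\Up(F_n)$ is a $K_S$-algebra iff $n \in S$, and it is then maximal.
\end{lemma}

\begin{proof}
Let $f$ be the p-morphism. As $F_n$ has more than six points, the cone is all of
$F_m$, and only its root goes to the root. So each $e_j$ is the image of some
$e_i$.

Suppose $f(e_i) = e_j$. Then $f$ is an isomorphism between their cones, so $i$
and $j$ have the same parity. A neighbour $e_{i'}$ of $e_i$ shares two maximal
points with it, and their images are distinct maximal points. Hence $f(e_{i'})$
is some $e_{j'}$. By parity $j' \neq j$, and by the shared points
$|j' - j| = 1$. Also $f(e_{i-1}) \neq f(e_{i+1})$ when both are defined, since
distinct six-point cones do not share four points. So $f$ induces a walk without
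backtracking along a path of $n$ vertices, and it visits all of them. Hence
$m = n$.

The Jankov formula of a finite s.i.\ $K_S$-algebra fails in some $F_m$ with
$m \in S$. So that algebra embeds in the algebra of a cone of $F_m$. The
remaining statements follow.
\end{proof}

The frame $F_n$ is MSO-interpretable, uniformly in $n$, in a fixed number of
copies of the $n$-element linear order. By B\"uchi's theorem~\cite{Buchi}, the
set of $n$ for which $F_n$ satisfies a given MSO sentence is therefore ultimately
periodic, and a description of it can be computed. This applies in particular to
the set of $n$ for which $F_n$ refutes a given formula. Hence $K_S$ is decidable
whenever one can decide whether $S$ meets a given ultimately periodic set. One
can do so if $S$ is ultimately periodic, and also if $S$ is the set of squares
greater than $1$.

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
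Suppose $K_S$ is the logic of a base, and take $\sigma$ from
Theorem~\ref{thm:main}(iii). By Lemma~\ref{lem:rigid},
$S = \{n : \Up(F_n) \models \sigma\}$, and this set is ultimately periodic.

Conversely, let $S$ be ultimately periodic. Then $K_S$ is decidable. Its maximal
algebras are the $\Up(F_n)$ with $n \in S$ and possibly the algebras of some
proper cones. The latter are finitely many, and can be listed in a disjunction.
By Theorem~\ref{thm:main}, it therefore suffices to find a sentence true in
$\Up(F_n)$ for $n \in S$ whose s.i.\ models are $K_S$-algebras.

Fix a deterministic automaton on one letter that accepts $S$ and whose state
records the parity of the number of letters read. In $\Up(F_n)$, let $I$ be the
set of initial points. There are fixed formulae that define, from parameters, the
natural order on $I$, the map $\ell$ taking $e_i$ to the state after $i$ letters,
and the maps $\pi_1, \ldots, \pi_6$ taking $e_i$ to
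$e_i, d_i, a_{i-1}, b_{i-1}, a_i, b_i$. Let $\sigma$ say that the algebra is
spatial, with $k = 6$, and that for some parameters these formulae define objects
with the following properties.
\begin{enumerate}
\item $I$ is linearly ordered, with a first and a last element. Each $x \in I$
but the last has an immediate successor $x'$. The cones of the members of $I$
cover all points but the root.
\item $\ell$ begins with the state after one letter, follows the transition from
each $x$ to $x'$, and ends in an accepting state.
\item $\pi_1(x), \ldots, \pi_6(x)$ enumerate $\up x$, and are ordered as in the
frames $F_n$ according to the parity recorded by $\ell(x)$. Also
$\pi_5(x) = \pi_3(x')$ and $\pi_6(x) = \pi_4(x')$.
\item The traces on $I$ of the elements of the algebra form a field of sets. It
contains the fibres of $\ell$ and every set $\{x : \pi_j(x) \in a\}$.
\item Every trace closed under successor is upward closed in $I$.
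\end{enumerate}
Then $\sigma$ holds in $\Up(F_n)$ for each $n \in S$.

Let $\bA \subseteq \Up(F)$ be an s.i.\ model of $\sigma$. By (1) and (3) it
validates $\Delta(L_0)$, where $L_0$ is the logic of the two six-point cones, so
it is locally finite. It is enough to show that each finite subalgebra
$\Up(F')$ is a $K_S$-algebra. Let $f \colon F \to F'$ be the surjective
p-morphism induced by the inclusion. Give $x \in I$ the \emph{colour}
\[
  \bigl( \ell(x), f\pi_1(x), \ldots, f\pi_6(x) \bigr).
\]
There are finitely many colours, and by (4) every union of colour classes is a
trace. Draw an arc from the colour of $x$ to that of $x'$, for each $x$ but the
last.

The points whose colours are reachable from that of $x$ form a trace closed under
successor. By (5), this trace contains every point after $x$. So there is a finite
walk $\gamma_1, \ldots, \gamma_m$, from the colour of the first point to that of
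the last, which passes through every colour. By (2), $m \in S$.

Map $F_m$ to $F'$ by sending the root to the root, and the six points of
$\up e_i$ to the six points listed in $\gamma_i$. By (3), the map is well defined
and is a p-morphism on each proper cone. It is onto, because every colour occurs.
It is therefore a surjective p-morphism, and $\Up(F')$ embeds in $\Up(F_m)$.
\end{proof}

\begin{corollary}
\label{cor:failures}
The following statements hold:
\begin{enumerate}
\item[(i)] Some decidable, locally tabular logic is the logic of no base.
\item[(ii)] Some logic of a base is not finitely axiomatisable.
\item[(iii)] There are two logics of bases whose join is the logic of no base.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $S$ be the set of squares greater than $1$. For (i), take $K_S$.

Let $J$ be axiomatised by the Jankov formulae of the $\Up(F_n)$ with
$n \notin S$. By Lemma~\ref{lem:rigid}, these axioms are independent, so $J$ is
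not finitely axiomatisable, and $F_n$ validates $J$ iff $n \in S$.

We show that $J$ is spacious. Suppose $\Up(F_n)$ embeds in an s.i.\ quotient of
$(\bC \times \two)^+$. If the quotient is proper, then it is a quotient of $\bC$,
since it is not $\two$, and so it is a quotient of $\bC^+$. Otherwise there is a
continuous p-morphism onto $F_n$ from the dual of $\bC^+$ with one point added.
The added point goes to a maximal point. So each $e_j$ is the image of one of the
original points other than the root, and the cones of the $e_j$ cover
$F_n \setminus \{o\}$. Deleting the added point thus leaves a surjective
p-morphism, and $\Up(F_n)$ embeds in $\bC^+$. In either case $\bC^+$ refutes the
Jankov formula of $\Up(F_n)$. Hence $J$ is spacious, and
Theorem~\ref{thm:positive} gives (ii).

The logic $K$ of all the $F_n$ is the logic of a base, by
Theorem~\ref{thm:periodic}. The join of $J$ and $K$ is tabular above the root.
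It has $\Up(F_n)$ as an algebra iff $n \in S$, and that algebra is maximal,
being maximal for $K$. If the join were the logic of a base,
Theorem~\ref{thm:main} and B\"uchi's theorem would make $S$ ultimately periodic.
This proves (iii).
\end{proof}

\section{Discussion}
\label{sec:discussion}

We close with three observations.

The first concerns the requirement that a base be finite. In~\cite{SiS} it
expresses an anti-realist demand that an infinite body of rules be given by a
finite description. Our results show that finite programs meet this demand more
strictly than algorithms do. The logic in Corollary~\ref{cor:failures}(i) has a
decision procedure, and is finitely described in any ordinary sense. Yet no
program, however deeply its quantifiers are nested, supports just its theorems.

The second concerns the comparison with Kleene, Craig, and Vaught. In their
setting, too, finite models are the obstacle. There, however, a finite model may
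still carry arbitrary auxiliary relations, and these suffice to say that its size
is a square. A base has two substitutes for such relations. One is the marking,
and the diagram of a maximal algebra removes it by naming every element. The
other is the structure of later worlds, and for the logics of
Theorem~\ref{thm:main} this contributes only a bounded amount on each cone. The
passage from Turing machines to finite automata results from these two losses.

The third concerns what remains open. Theorem~\ref{thm:positive} places no bound
on cones, but Theorem~\ref{thm:main} uses one in both directions. It makes the
set of profiles finite, and it provides the sunflowers. A characterisation for
arbitrary intermediate logics would have to measure how much information a large
cone can pass to a later world. One might also weaken the question, and ask only
that $L$ be the largest substitution-closed set of formulae supported by a base,
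in the spirit of~\cite{SPS}. Our positive results hold for that notion as they
stand. The proof of Lemma~\ref{lem:extract} does not carry over unchanged,
because the elements of a maximal algebra might then be named by compound
formulae, and we make no negative claim about that notion.

\end{document}
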